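\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Asymptotic Integral Kernel for Random Normal Matrices with Potential $|z|^{\alpha}$: A Proof by Two Riemann Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short real-variable proof of the theorem of Veneziani, Pereira and Marchetti on the integral kernel $K_N(z,w)$ of the eigenvalue distribution
\begin{equation*}
P_N(z_1,\ldots,z_N)=\mathcal{Z}_N^{-1}e^{-N\sum_{i=1}^N|z_i|^{\alpha}}\prod_{1\le i<j\le N}|z_i-z_j|^2,\qquad \alpha>0.
\end{equation*}
The theorem is an asymptotic formula, with an error estimate, for $z\bar w$ in a sector of opening $O(N^{-1/2})$, away from the vertex and from the arc that corresponds to the edge of the spectrum. Up to an explicit factor, the kernel is a Riemann sum of mesh $2/\alpha$. We compare it with the Riemann sum of mesh $1$ of the same function, which is the exponential series. No contour integral, saddle point or Stirling formula is needed, and the constants are explicit.
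\end{abstract}

\section{Introduction and statement of the main result}

Ginibre \cite{Ginibre} found that the eigenvalues of a complex Gaussian matrix, suitably normalized, have the joint density
\begin{equation}
P_N(z_1,\ldots,z_N)=\mathcal{Z}_N^{-1}e^{-N\sum_{i=1}^N V(z_i)}\prod_{1\le i<j\le N}|z_i-z_j|^2 \label{P}
\end{equation}
with $V(z)=|z|^2$. Other potentials $V$ arise from ensembles of random normal matrices, whose correlations were studied by Chau and Zaboronsky \cite{CZ}. The $n$--point functions of (\ref{P}) are the determinants
\begin{equation}
R_n^N(z_1,\ldots,z_n)=\det\left(K_N(z_i,z_j)\right)_{i,j=1}^n \label{Rn}
\end{equation}
of the integral kernel
\begin{equation}
K_N(z,w)=e^{-\frac N2V(z)-\frac N2V(w)}\sum_{j=1}^N\phi_j(z)\overline{\phi_j(w)}, \label{KN}
\end{equation}
where $\phi_j$ is the orthonormal polynomial of degree $j-1$ for the weight $e^{-NV(z)}d^2z$.

In Ginibre's case the sum in (\ref{KN}) is a section of the exponential series, and its behavior in the bulk follows from a bound on the omitted tail. Veneziani, Pereira and Marchetti \cite{VPM} treated the kernel $K_N^{\alpha}$ of the potential $V_{\alpha}(z)=|z|^{\alpha}$ for every $\alpha>0$. They replace the sum by an integral, control the Euler--Maclaurin remainder by following the changes of concavity of an oscillating summand, and evaluate the integral by steepest descents.

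The present proof rests on the observation that this integral need not be evaluated. In the right variable the integrand does not depend on $\alpha$, which only sets the mesh of the Riemann sum and the place where it stops. The total variation of the integrand is small, so the mesh may be changed to that of $\alpha=2$, where the answer is known.

We prove the main theorem of \cite{VPM} in the following quantitative form. Powers of $\zeta$ have their principal values, and
\begin{equation*}
S(\tau,\rho)=\left\{\zeta\in\mathbb{C}:0<|\zeta|<\rho,\ |\arg\zeta|<\tau/2\right\}.
\end{equation*}

\begin{theorem}
\label{main}
Let $\alpha>0$, $\theta>0$ and $0<\delta\le1$. Define $\gamma$ by $\alpha\gamma+\delta=1$ and put $\rho_N=(2/\alpha)^{2/\alpha}N^{2(1-\delta)/\alpha}$. Then
\begin{equation}
\frac{1}{N^{\delta+2\gamma}}K_N^{\alpha}\left(\frac{Z}{N^{\gamma}},\frac{W}{N^{\gamma}}\right)
=\frac{\alpha^2}{4\pi}(Z\bar W)^{\frac{\alpha}{2}-1}
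e^{N^{\delta}\left((Z\bar W)^{\frac{\alpha}{2}}-\frac{|Z|^{\alpha}}{2}-\frac{|W|^{\alpha}}{2}\right)}
\left(1+E_N^{\alpha,\delta}(Z\bar W)\right) \label{formula}
\end{equation}
where, for all $N\ge1$ and $\zeta\in S(\theta/\sqrt N,\rho_N)$ with $N^{\delta}|\zeta|^{\alpha/2}\ge1$,
\begin{equation}
\left|E_N^{\alpha,\delta}(\zeta)\right|\le C\left(\frac{1}{|\zeta|^{\alpha/4}N^{\delta/2}}+e^{-N(1-q)^2/\alpha}\right),
\qquad q=\left(\frac{|\zeta|}{\rho_N}\right)^{\alpha/2}. \label{bound}
\end{equation}
One may take $C=3(1+2/\alpha)(1+\kappa)e^{\kappa^2/2}$ with $\kappa=\theta\sqrt{\alpha/8}$.

In particular, as $N\to\infty$ with $|\zeta|$ fixed,
\begin{equation}
E_N^{\alpha,\delta}(\zeta)=O\left(N^{-\delta/2}\right),\qquad \zeta\in S(\theta/\sqrt N,\rho_N). \label{rate}
\end{equation}
For each $c>0$, this estimate is uniform on the part of the sector where $|\zeta|\ge c$ and $q\le1-\sqrt{\alpha\log N/(2N)}$. The choice $\delta=1$, $\gamma=0$ gives the asymptotics of $N^{-1}K_N^{\alpha}(Z,W)$ for $Z\bar W\in S(\theta/\sqrt N,(2/\alpha)^{2/\alpha})$, with relative error $O(1/\sqrt N)$ in the same sense.
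\end{theorem}

\begin{remark}
Theorem 1.1 of \cite{VPM} is (\ref{formula}) together with (\ref{rate}), for some $\theta>0$. There too $|\zeta|$ is fixed while $N$ grows (see condition (3.8) and the beginning of Section 4 in that paper). The estimate (\ref{rate}) cannot be uniform on the whole sector, as Appendix \ref{ends} shows.
\end{remark}

\begin{remark}
Other routes to (\ref{rate}) are available. The sum in $K_N^{\alpha}$ is a section of the Mittag-Leffler series with parameters $(2/\alpha,2/\alpha)$. One may therefore combine a tail bound with the classical expansion of that function, which is derived from Hankel's contour integral by deformation and residues \cite{GKMR}. See \cite{ESV} for sections of Mittag-Leffler series, and \cite{BEY} and \cite[Section 1.3]{AKS} for the use of the expansion with these weights. That route gives a smaller error for fixed $|\zeta|$, but its main step lies in the quoted expansion. Gerhold \cite{Gerhold} treats more general infinite series by Plana's formula and the saddle point method. For general potentials, near-diagonal bulk asymptotics are obtained by Bergman kernel methods \cite{AHM}. We use none of these results.
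\end{remark}

\begin{remark}
The separate ingredients of our proof are old. The passage from such a series to an integral, which is the first step in \cite{VPM}, goes back at least to Le Roy (see \cite{Gerhold}). The unimodality of the summand is exploited in \cite{VPM}, and Molteni \cite{Molteni} has recently used it to compare sums over different sets of exponents, for positive argument. That lattice sums of a flat unimodal density are close to its integral is familiar from Poincar\'e's roulette problem \cite[Chapter II]{Feller}, and our tail estimate is Chernoff's bound for the Poisson law. What we have not found in earlier work on this kernel is the return from the integral to the sum of mesh $1$, which replaces the asymptotic analysis.
\end{remark}

As in \cite{VPM}, the theorem implies that the bulk scaling limit does not depend on $\alpha$.

\begin{corollary}
\label{npoint}
Fix $\alpha>0$ and $z_1,\ldots,z_n\in\mathbb{C}$, and put $Z_i=r+z_i/\sqrt{\pi K_N^{\alpha}(r,r)}$. Uniformly for $r$ in compact subsets of $\{0<|r|<(2/\alpha)^{1/\alpha}\}$,
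\begin{equation}
\frac{R_n^N(Z_1,\ldots,Z_n)}{\pi^nK_N^{\alpha}(r,r)^n}=\det\left(\mathbb{K}(z_i,z_j)\right)_{i,j=1}^n+O(N^{-1/2}), \label{limit}
\end{equation}
where $\mathbb{K}(z,w)=\pi^{-1}e^{z\bar w-|z|^2/2-|w|^2/2}$ is the Segal--Bargmann kernel.
\end{corollary}

Section \ref{ensemble} computes the kernel, Section \ref{estimates} contains two short lemmas, and Theorem \ref{main} is proved in Section \ref{proof}. The appendices are not used in that proof. Appendix \ref{ends} examines the two ends of the sector, and Appendix \ref{cor} derives Corollary \ref{npoint}.

\section{Integral kernel of the normal ensemble with potential $V_{\alpha}$\label{ensemble}}

We start from the standard explicit form of (\ref{KN}). Throughout the paper,
\begin{equation*}
h=2/\alpha.
\end{equation*}

\begin{proposition}
For every $\alpha>0$ and $N\ge1$,
\begin{equation}
K_N^{\alpha}(z,w)=\frac{\alpha}{2\pi}\,e^{-\frac N2|z|^{\alpha}-\frac N2|w|^{\alpha}}\sum_{j=1}^N\frac{N^{hj}(z\bar w)^{j-1}}{\Gamma(hj)}. \label{kernel}
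\end{equation}
\end{proposition}

\noindent\textbf{Proof.} The weight is radial, so the monomials are orthogonal. Their squared norms are
\begin{equation*}
\int_{\mathbb{C}}|z^{j-1}|^2e^{-N|z|^{\alpha}}d^2z=2\pi\int_0^{\infty}r^{2j-1}e^{-Nr^{\alpha}}dr=\frac{2\pi}{\alpha}N^{-hj}\,\Gamma(hj).
\end{equation*}
Normalizing them and substituting in (\ref{KN}) gives (\ref{kernel}). \hfill$\Box$

\section{Two estimates\label{estimates}}

For $t\ge1$, we interpolate the Poisson weights of mean $t$ by
\begin{equation}
p(s)=e^{-t}\frac{t^{s-1}}{\Gamma(s)},\qquad\text{so that}\qquad\sum_{k=1}^{\infty}p(k)=1. \label{p}
\end{equation}
Since $1/\Gamma(s)=s/\Gamma(s+1)$, the function $p$ is nonnegative and continuously differentiable on $[0,\infty)$, with $p(0)=0$.

\begin{lemma}
\label{flat}
For $t\ge1$ we have $\ \displaystyle\sup_{s\ge0}p(s)\le t^{-1/2}\ $ and $\ \displaystyle\int_0^{\infty}|p'(s)|\,ds\le2t^{-1/2}$.
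\end{lemma}

\noindent\textbf{Proof.} For $s>0$, the substitution $x=te^y$ in $\Gamma(s)=\int_0^{\infty}x^{s-1}e^{-x}dx$ gives
\begin{equation}
\frac1{p(s)}=t\int_{-\infty}^{\infty}e^{sy-t(e^y-1)}dy\ \ge\ t\int_{-\infty}^{\infty}e^{-t(\cosh y-1)}dy. \label{euler}
\end{equation}
The inequality is that between the arithmetic and geometric means of the values of the integrand at $y$ and $-y$. If $|y|\le t^{-1/2}\le1$, then
\begin{equation*}
t(\cosh y-1)\le ty^2(\cosh1-1)<\log2.
\end{equation*}
So the last integrand in (\ref{euler}) exceeds $1/2$ on an interval of length $2t^{-1/2}$, and $1/p(s)\ge t^{1/2}$.

The equality in (\ref{euler}) also shows that $1/p$ is convex in $s$. Hence the half-line splits into at most two intervals on which $p$ is monotone, and each contributes at most $\sup p$ to $\int|p'|$. \hfill$\Box$

\medskip

The second lemma is the usual error bound for a Riemann sum.

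\begin{lemma}
\label{riemann}
If $f:[0,\infty)\to\mathbb{C}$ is continuously differentiable, $d>0$ and $n\in\mathbb{N}$, then
\begin{equation*}
\left|d\sum_{j=1}^nf(jd)-\int_0^{nd}f(s)\,ds\right|\le d\int_0^{nd}|f'(s)|\,ds.
\end{equation*}
\end{lemma}

\noindent\textbf{Proof.} For $s$ in $I_j=[(j-1)d,jd]$ we have $|f(jd)-f(s)|\le\int_{I_j}|f'|$. Integrate over $s\in I_j$ and sum over $j$. \hfill$\Box$

\section{Proof of Theorem \protect\ref{main}\label{proof}}

Let $\zeta=Z\bar W$, and set
\begin{equation*}
t=N^{\delta}|\zeta|^{\alpha/2},\qquad\omega=\frac{\arg\zeta}{h},\qquad u=te^{i\omega}=N^{\delta}\zeta^{\alpha/2},\qquad M=hN.
\end{equation*}
By $u^s$ we mean $t^se^{i\omega s}$. We have $q=t/M$, and the hypotheses of (\ref{bound}) read $1\le t<M$ and $|\omega|<\theta/(2h\sqrt N)=\kappa M^{-1/2}$. In particular,
\begin{equation}
|\omega|\le\kappa\,t^{-1/2}. \label{angle}
\end{equation}

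Take $z=Z/N^{\gamma}$ and $w=W/N^{\gamma}$ in (\ref{kernel}). Then $N|z|^{\alpha}=N^{\delta}|Z|^{\alpha}$, $N|w|^{\alpha}=N^{\delta}|W|^{\alpha}$ and $N^hz\bar w=u^h$, whence
\begin{equation*}
N^{hj}(z\bar w)^{j-1}=N^{\delta+2\gamma}\zeta^{\alpha/2-1}u^{hj-1}.
\end{equation*}
As $\alpha/(2\pi)=h\alpha^2/(4\pi)$, the identity (\ref{formula}) holds with
\begin{equation}
1+E_N^{\alpha,\delta}(\zeta)=e^{t-u}\,h\sum_{j=1}^Ng(hj),\qquad g(s)=e^{-t}\frac{u^{s-1}}{\Gamma(s)}=p(s)e^{i\omega(s-1)}. \label{E}
\end{equation}
Part \textbf{I} changes the mesh of this Riemann sum from $h$ to $1$. Part \textbf{II} evaluates the new sum.

\medskip

\noindent\textbf{I. Change of mesh.} Lemma \ref{riemann} with $f=p$, $d=1$ and $n\to\infty$, together with (\ref{p}) and Lemma \ref{flat}, gives $\int_0^{\infty}p\le1+2t^{-1/2}\le3$. Since $|g'|\le|p'|+|\omega|p$, it follows that
\begin{equation*}
\int_0^{\infty}|g'|\le2t^{-1/2}+3|\omega|.
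\end{equation*}
Let $L=\lceil M\rceil$. Apply Lemma \ref{riemann} to $g$ twice, with $(d,n)=(h,N)$ and with $(d,n)=(1,L)$. The two integrals differ by $\int_M^Lg$, whose modulus is at most $\sup p\le t^{-1/2}$. Therefore
\begin{equation}
\left|h\sum_{j=1}^Ng(hj)-\sum_{k=1}^Lg(k)\right|\le(h+1)\int_0^{\infty}|g'|+t^{-1/2}\le3(h+1)\left(t^{-1/2}+|\omega|\right). \label{mesh}
\end{equation}

\medskip

\noindent\textbf{II. The exponential series.} We have exactly $\sum_{k\ge1}g(k)=e^{-t}\sum_{n\ge0}u^n/n!=e^{u-t}$. For $n\ge L\ge M$ we have $t^n=q^nM^n\le q^MM^n$, so
\begin{equation}
\left|\sum_{k=1}^Lg(k)-e^{u-t}\right|\le e^{-t}\sum_{n\ge L}\frac{t^n}{n!}\le q^Me^{M-t}=e^{M(\log q+1-q)}\le e^{-M(1-q)^2/2}. \label{tail}
\end{equation}
The last step uses $\log q\le-(1-q)-(1-q)^2/2$ for $0<q\le1$.

By (\ref{angle}), $|e^{t-u}|=e^{t(1-\cos\omega)}\le e^{t\omega^2/2}\le e^{\kappa^2/2}$. Inserting (\ref{mesh}) and (\ref{tail}) into (\ref{E}), and using (\ref{angle}) once more, we get
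\begin{equation*}
\left|E_N^{\alpha,\delta}(\zeta)\right|\le e^{\kappa^2/2}\left(\frac{3(h+1)(1+\kappa)}{\sqrt t}+e^{-M(1-q)^2/2}\right).
\end{equation*}
Since $M/2=N/\alpha$, this proves (\ref{bound}).

Finally, suppose that $|\zeta|\ge c$ and $q\le1-\sqrt{\alpha\log N/(2N)}$. As soon as $N^{\delta}c^{\alpha/2}\ge1$, the bound (\ref{bound}) applies and is at most $C(c^{-\alpha/4}N^{-\delta/2}+N^{-1/2})$. This is the uniform version of (\ref{rate}). A fixed value of $|\zeta|$ meets these conditions for large $N$, because $q\to0$ if $\delta<1$, while $q$ is a constant less than $1$ if $\delta=1$. \hfill$\Box$

\appendix

\section{The ends of the sector\label{ends}}

We show that (\ref{rate}) is not uniform on the whole sector, for any $\alpha$, $\delta$ and $\theta$. Take $\zeta>0$, so that $\omega=0$ and $u=t$, and take $N$ so large that $M>1$. Letting $\zeta\nearrow\rho_N$, that is $t\nearrow M$, in (\ref{E}) and (\ref{mesh}) gives
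\begin{equation*}
\lim_{\zeta\nearrow\rho_N}\left(1+E_N^{\alpha,\delta}(\zeta)\right)=e^{-M}\sum_{0\le n<M}\frac{M^n}{n!}+O(N^{-1/2}).
\end{equation*}
The main term is the probability that a Poisson variable of mean $M$ is less than $M$. It tends to $1/2$ by the central limit theorem. Hence the supremum of $|E_N^{\alpha,\delta}|$ over the sector is at least $1/2-o(1)$.

If $\alpha\neq2$, uniformity also fails at the vertex. For fixed $N$ and $\zeta\searrow0$, the first term of (\ref{E}) dominates and $1+E_N^{\alpha,\delta}(\zeta)\sim ht^{h-1}/\Gamma(h)$. Thus the error tends to $-1$ if $\alpha<2$, and to $+\infty$ if $\alpha>2$.

\section{Proof of Corollary \protect\ref{npoint}\label{cor}}

We remove a rapidly varying phase by a diagonal conjugation, as in \cite[Appendix B]{VPM}. All estimates below are uniform for $r$ in the given compact set. Theorem \ref{main} with $\delta=1$ gives
\begin{equation*}
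\sigma:=\pi K_N^{\alpha}(r,r)=\frac{\alpha^2}{4}N|r|^{\alpha-2}\left(1+O(N^{-1/2})\right).
\end{equation*}
Hence $Z_i=r(1+\varepsilon_i)$ with $\varepsilon_i=z_i/(r\sqrt{\sigma})=O(N^{-1/2})$. For a suitable $\theta$ and large $N$, the uniform version of (\ref{rate}) therefore applies to every product $Z_i\bar Z_j$.

Put $a=\sqrt N|r|^{\alpha/2}$ and define $b_i$ by $a+b_i=a(1+\varepsilon_i)^{\alpha/2}$. Then $b_i=z_i|r|/r+O(N^{-1/2})$, and the exponent in (\ref{formula}) at $(Z_i,Z_j)$ equals
\begin{equation*}
(a+b_i)(a+\bar b_j)-\frac{|a+b_i|^2}{2}-\frac{|a+b_j|^2}{2}
=b_i\bar b_j-\frac{|b_i|^2}{2}-\frac{|b_j|^2}{2}+\lambda_i-\lambda_j,
\end{equation*}
where $\lambda_i=a(b_i-\bar b_i)/2$ is purely imaginary. Since $\mathbb{K}$ is smooth, has no zeros, and is invariant under a common rotation of its arguments,
\begin{equation*}
\sigma^{-1}K_N^{\alpha}(Z_i,Z_j)=e^{\lambda_i}\,\mathbb{K}(z_i,z_j)\,e^{-\lambda_j}\left(1+O(N^{-1/2})\right).
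\end{equation*}
The factors $e^{\lambda_i}$ and $e^{-\lambda_j}$ cancel in the determinant (\ref{Rn}), and (\ref{limit}) follows. \hfill$\Box$

\end{document}
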